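# Regression Coresets for Future Labels: Exact Fits on a Fixed Support

Claude

*Autonomous unpublished manuscript*

## Abstract

A subset of rows that reproduces the least-squares fit for every response must contain all nonzero rows, even if its weights may change with the response. We ask how many rows are needed when the response is random and failure is allowed with probability $\delta$. The rows are selected before the labels are drawn, the weights afterwards, and the reproduction must be exact. For the Gaussian linear model with $d$ features, the worst-case number is $(1+o(1))\,d\log_2(d/\delta)$. For white Gaussian perturbations of arbitrary observed labels, it is $\Theta(d\log(d/\delta))$. For Gaussian labels with any mean and any covariance, $O(d\log^2(d/\delta))$ rows suffice, and the exact weights can be kept well conditioned. None of these bounds depends on the number of observations. The last follows from a Carathéodory theorem for jointly Gaussian vectors in which the support is chosen in advance.

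## 1 Introduction

An exact coreset is built for the labels at hand. Which rows should be kept if the labels have not arrived yet? The same design may be measured again, given a new target, or perturbed in a bootstrap. New weights can be computed each time. The question is whether the rows must change as well.

For one known response, $2d$ weighted rows reproduce the fit, as shown by Hanneke et al. [2]. For $m$ known responses sharing one weight vector, Zhang [3] obtained the threshold $(m+1)d$. Mantis Discovery [1] studied reuse under new labels and reached two negative conclusions. A support that works for every response contains every nonzero row, even with reweighting [1, Remark 5.7]. With fixed weights, random label noise produces an error that grows as rows are discarded [1, Proposition 5.8].

These statements leave one case open: random labels with new weights. We have found no earlier treatment of it. The bound of [3] gives no compression here, because the possible labels span $\mathbb R^N$. Selection without labels is known to achieve loss ratio $1+\varepsilon$ with $O(d/\varepsilon)$ rows [4], but this bound diverges as $\varepsilon\to0$.

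Theorem 3.1 determines the required number of rows in the Gaussian linear model, including its leading constant. Theorem 4.1 determines its order when white noise is added to arbitrary labels. Theorem 5.1 allows any Gaussian law at the cost of one further logarithm, and also controls conditioning. Proposition 2.3 shows that assumptions on second moments alone cannot give such results.

**Prior work and techniques.** The description of attainable fits by residual signs appears in Gilstein and Leamer [5] and in [1, Theorem 3.1]. The probability that independent random vectors surround a point is studied in [6, 7]; our gradients are dependent and, for a scalar response, have prescribed directions. Goemans and Vondrák [8] solve an analogous advance-selection problem for spanning trees. For known labels, constrained spectral sparsification gives exact equations together with good conditioning [9, 10]. Borodow [11] studies the value of labels for approximate selection.

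Our proofs use matroid partition [12], the contraction argument of Karger and Stein [13], and Lewis-weight sampling [14, 15]. Lemma B.3 adapts a reweighting idea of Cohen et al. [16]. Lemma D.1 is a hitting counterpart of the sampling theorem of Klartag and Regev [17], and likewise rests on hypercontractivity. The contribution is the set of support bounds obtained with these tools.

## 2 Regression and reusable supports

Let $X\in\mathbb R^{N\times d}$ have full column rank and nonzero rows $x_i^\top$. Write
$$H=X^\top X,\qquad P=XX^+,\qquad w_\star(y)=X^+y,\qquad r=r(y)=(P-I)y .$$
Thus $\sum_i r_ix_i=0$, and the leverages $P_{ii}$ sum to $d$. For $a\ge0$, put $H_a=X^\top\operatorname{diag}(a)X$, and let $w_a(y)$ be the minimum-norm minimizer of $\sum_i a_i(x_i^\top w-y_i)^2$.

A set $S$ of rows *attains* $y$ if $w_a(y)=w_\star(y)$ for some $a\ge0$ supported in $S$. Given a law for $y$, we call a deterministic set $S$ *$\delta$-reusable* if it attains $y$ with probability at least $1-\delta$.

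Throughout, $0<\delta\le1/2$ and
$$\Lambda=\log_2(d/\delta)\ge1 .$$
The letters $c,C$ denote positive absolute constants, and $\xi\sim\mathcal N(0,I)$. For each class of laws in Table 1, the displayed quantity is the least $n$ such that every design with $d$ columns and every law in the class admit a $\delta$-reusable support of size at most $n$.

| Labels | Quantity | Lower bound | Upper bound |
|---|---|---|---|
| $X\beta+\sigma\xi$ | $n_d^{\rm lin}(\delta)$ | $d\Lambda$ | $d\Lambda+Cd\Lambda^{3/4}$ |
| $y_0+\sigma\xi$, any $y_0\in\mathbb R^N$ | $n_d^{\rm per}(\delta)$ | $d\Lambda$ | $Cd\Lambda$ |
| Any Gaussian law | $n_d^{\rm Gau}(\delta)$ | $d\Lambda$ | $Cd\Lambda^2$ |

Table 1: Support bounds proved below, with $\sigma>0$. Each class contains the preceding one.

**Proposition 2.1 (Sign criterion).** *Suppose every $v\in\mathbb R^d$ with $r_ix_i^\top v\le0$ for all $i\in S$ satisfies $x_i^\top v=0$ for all $i\notin S$. Then $S$ attains $y$ with $H_a\succ0$.*

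*Proof.* Farkas' lemma gives $\sum_{i\notin S}r_ix_i=\sum_{i\in S}z_ir_ix_i$ with $z\ge0$. The weights $a_i=1+z_i$ on $S$ satisfy $\sum_ia_ir_ix_i=0$, so $w_\star$ solves the weighted normal equations. A vector orthogonal to the rows of $S$ is orthogonal to all rows by hypothesis. Hence $H_a\succ0$, and the solution is unique. □

Both the reweighting and a distributional assumption are needed.

*Remark 2.2 (Fixed weights).* For fixed $a$, the map $y\mapsto w_a(y)$ is linear. If a row is omitted, this map differs from $X^+$ [1, Remark 5.7]. For labels with a density, it therefore reproduces the fit with probability zero.

**Proposition 2.3 (Second moments do not suffice).** *For every $N$, there are a design with $d=1$ and independent symmetric labels of variance one for which every $\delta$-reusable support has at least $(1-e\delta)N$ rows.*

*Proof.* Take $x_i=1$. Let $y_i$ equal each of $\pm\sqrt N$ with probability $1/(2N)$, and zero otherwise. The support fails if exactly one label is nonzero and its row is omitted. This event has probability $(1-|S|/N)(1-1/N)^{N-1}\ge(1-|S|/N)/e$. □

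## 3 How many rows does a linear model need?

**Theorem 3.1 (Gaussian linear model).** *For every $d$ and $\delta$,*
$$d\Lambda\le n_d^{\rm lin}(\delta)\le d\Lambda+Cd\Lambda^{3/4}. \tag{1}$$
*The support in the upper bound depends only on $X$ and $\delta$. In particular, $n_d^{\rm lin}(\delta)=(1+o(1))\,d\log_2(d/\delta)$ as $d/\delta\to\infty$.*

*Proof of the lower bound.* Let $X$ contain $M$ copies of each coordinate vector, and let $y=\xi$. The full fit consists of the $d$ group means, which are almost surely nonzero. Suppose $S$ has $k_t$ rows in group $t$ and $n=\sum_tk_t<d\Lambda$ rows in total.

A weighted coefficient is either zero or a convex combination of the retained labels in its group. Attainment therefore requires every group mean to lie in the range of those labels. As $M\to\infty$, the means tend to zero in probability. The probability of the required event tends to
$$\prod_{t=1}^d(1-2^{1-k_t})_+\le\exp\Big(-2\sum_t2^{-k_t}\Big)\le\exp(-2d\,2^{-n/d})<e^{-2\delta}\le1-\delta .$$
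There are finitely many count vectors $(k_t)$, so one sufficiently large $M$ excludes them all. □

For the upper bound, we keep the few rows of large leverage. Among the remaining rows we keep a maximal set that can be partitioned into $k$ linearly independent sets, where $k$ is slightly larger than $\Lambda$. The omitted rows then lie in a subspace that the support spans $k$ times over. Failure requires all retained rows of that subspace outside some hyperplane to have prescribed residual signs. Appendix A bounds the probability of each such event and counts the hyperplanes.

**Corollary 3.2 (Many future responses).** *Let $K$ responses follow Gaussian linear models on $X$, with arbitrary coefficients, noise levels, and dependence between responses. One support of size $(1+o(1))\,d\log_2(dK/\delta)$, chosen without seeing them, attains all of them with probability at least $1-\delta$.*

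This is Theorem 3.1 at level $\delta/K$ followed by a union bound. With a common weight vector, the worst-case count is linear in $K$, even when the responses are known [3].

## 4 Perturbing the observed labels

Now let $y=y_0+\sigma\xi$, where $y_0$ need not follow a linear model. This is the Gaussian case of the perturbation model in [1, Section 5.1]. Some residual signs are now nearly deterministic while others are nearly fair. The support must take the observed residuals into account.

**Theorem 4.1 (Arbitrary labels with white noise).** *For every $d$ and $\delta$,*
$$d\Lambda\le n_d^{\rm per}(\delta)\le Cd\Lambda . \tag{2}$$

The construction rescales row $i$ by $\sigma+|r_i(y_0)|$ and samples by Lewis weights. A direction could be dominated by a few rows whose new residuals happen to be small. We therefore retain dominant rows with certainty and reduce their scale before computing the other sampling probabilities. Appendix B gives this reweighting, and Appendix C verifies the sign criterion.

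## 5 Arbitrary Gaussian responses

With a general covariance, the labels need not contain any independent coordinates, and many residuals can be small together. The following statement uses only joint Gaussianity.

**Theorem 5.1 (Carathéodory with a support chosen in advance).** *Let $g_1,\dots,g_N\in\mathbb R^D$ be jointly Gaussian, with arbitrary means and a possibly singular joint covariance. Suppose $d\le D$ and $0<\varepsilon\le1/2$. There is a deterministic $b\ge0$ with*
$$|\operatorname{supp}(b)|\le\frac{CD}{\varepsilon^2}\log\frac D\delta\,\log\frac D{\varepsilon\delta},\qquad(1-\varepsilon)H\preceq H_b\preceq(1+\varepsilon)H, \tag{3}$$
*such that, with probability at least $1-\delta$, some weights $a$ satisfy*
$$\sum_ia_ig_i=\sum_ig_i,\qquad(1-\varepsilon)b_i\le a_i\le(1+\varepsilon)b_i\quad\text{for all }i. \tag{4}$$

The matrix $X$ enters only through the covariance estimate in (3). It need not be related to the vectors $g_i$.

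**Corollary 5.2 (Exact and well-conditioned reuse).** *Let $Y\in\mathbb R^{N\times m}$ have any Gaussian law. One support of the size in (3), with $D=dm$, has the following property. With probability at least $1-\delta$, it carries weights that reproduce $X^+Y$ exactly and satisfy*
$$(1-\varepsilon)^2H\preceq H_a\preceq(1+\varepsilon)^2H .$$

*Proof.* Let $R=(P-I)Y$ have rows $R_i^\top$. The vectors $g_i=\operatorname{vec}(x_iR_i^\top)$ are jointly Gaussian and sum to zero. The equation in (4) is the weighted normal equation, and $H_a\succ0$. □

**Corollary 5.3 (Scalar responses).** *With $\lambda=\log_2(1/\delta)$,*
$$d\Lambda\le n_d^{\rm Gau}(\delta)\le Cd\min\{\Lambda^2,\ \lambda\log^2(2d\lambda)\}. \tag{5}$$

The natural sampling probabilities are the Lewis weights of the matrix with rows $g_i^\top$, which has not yet been drawn. Appendix D shows that they can be predicted from $q$ simulated copies placed side by side. Apart from rows of exponentially small expected total weight, the Lewis weights of a fresh copy are bounded by those of this wider matrix. Algorithm 1 records the construction.

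**Algorithm 1** Selection before the labels, followed by reweighting

1. Draw $q=\lceil C\log(D/(\varepsilon\delta))\rceil$ independent copies of the matrix $G$ with rows $g_i^\top$.
2. Compute the $\ell_1$ Lewis weights $\ell_i$ of $[\,\mathbb EG,\ G^{(1)},\dots,G^{(q)}]$.
3. Put $\tau=c\varepsilon^2/\log(D/\delta)$ and $p_i=\min\{1,(\ell_i+P_{ii})/\tau\}$.
4. Independently for each row, set $b_i=1/p_i$ with probability $p_i$, and $b_i=0$ otherwise.
5. When the labels arrive, solve the linear feasibility problem (4).

## 6 Limitations

For arbitrary Gaussian covariance, a gap of at most one logarithmic factor remains in (5). The leading constant for perturbed labels is also undetermined. Computing the new weights uses the full fit, so the results reduce the rows retained for training but not the labels that must be observed. The supports in Sections 4 and 5 depend on the label law. Absolute constants have not been optimized, and no experiments were performed.

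## A Proof for the linear model

### A.1 Counting hyperplanes

**Lemma A.1.** *Let $F$ have dimension $h\ge1$. Let $J$ be a family of $kh$ vectors in $F$ such that every subspace of codimension $t$ in $F$ omits at least $kt$ of them. For each hyperplane $K$ of $F$ spanned by members of $J$, let $J_K$ consist of the members outside $K$. Then*
$$\sum_K\big(e^3(k+1)^2h\big)^{-|J_K|/k}\le1 .$$

*Proof.* Start from the zero subspace. While the current span has codimension $t\ge2$, adjoin a uniformly chosen member of $J$ outside it. This process ends at a hyperplane.

Fix $K$, and put $s=|J_K|$ and $\alpha=s/k\ge1$. Suppose the current span lies in $K$ and has codimension $t$. At least $kt$ choices are available. Exactly $s$ of them lie outside $K$, and at least $t-1$ lie inside $K$. The next choice therefore lies in $K$ with probability at least
$$\max\Big\{1-\frac\alpha t,\ \frac{t-1}{s+t-1}\Big\}.$$

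Put $j=\lfloor2\alpha\rfloor\ge\alpha$. For $t>j$, use the first bound and the inequality $\log(1-x)\ge-x-x^2$ on $[0,1/2]$. Since $\sum_{j<t\le h}t^{-1}\le\log h$ and $\sum_{t>j}t^{-2}\le1/\alpha$, these factors have product at least $(eh)^{-\alpha}$. For $2\le t\le j$, the second bound gives a product at least
$$\binom{s+j}{j}^{-1}\ge\big(e(1+s/j)\big)^{-j}\ge\big(e(k+1)\big)^{-2\alpha}.$$
Thus each summand in the statement is at most the probability of ending at $K$. These events are disjoint. □

### A.2 Residual signs

**Lemma A.2.** *Let $r=(P-I)\xi$, and let $A$ be a set of $s\ge1$ rows with $P_{ii}\le\eta$. Every orthant $O\subset\mathbb R^A$ satisfies*
$$\Pr(r_A\in O)\le2\cdot2^{-s}\exp(2\eta^{1/3}s).$$

*Proof.* The vectors $r$ and $P\xi$ are independent. By Markov's inequality, $\|(P\xi)_A\|^2\le2\eta s$ with probability at least $1/2$. Since $-\xi=r-P\xi$, every $u>0$ gives
$$\tfrac12\Pr(r_A\in O)\le\Pr\big(\operatorname{dist}(-\xi_A,O)^2\le2\eta s\big)\le e^{2u\eta s}\Big(\frac12+\frac1{2\sqrt{1+2u}}\Big)^s .$$
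The last step applies Markov's inequality to $\exp(-u\operatorname{dist}^2)$, whose expectation factors over coordinates. Take $2u=\eta^{-2/3}$. □

### A.3 The construction

*Proof of the upper bound in Theorem 3.1.* The residual is $\sigma(P-I)\xi$, so we may take $\sigma=1$. Put $k=\lceil\Lambda+C_0\Lambda^{3/4}\rceil\ge2$. For a sufficiently large absolute $C_0$,
$$\theta:=2^{-k}e^{2k^{3/4}}\le\frac{\delta}{4e^3(k+1)^2d}. \tag{6}$$
Call a row *light* if $P_{ii}\le\eta:=k^{-3/4}$. At most $dk^{3/4}$ rows are not light.

For a set $I$ of rows and a subspace $F$, write $I(F)=\{i\in I:x_i\in F\}$. Choose an inclusion-maximal set $I$ of light rows with $|I(F)|\le k\dim F$ for every $F$. Let $S$ consist of $I$ and all rows that are not light. Then $|S|\le dk+dk^{3/4}$, as required.

Call $F$ *tight* if $|I(F)|=k\dim F$. If $F$ and $F'$ are tight, then
$$|I(F+F')|\ge|I(F)|+|I(F')|-|I(F\cap F')|\ge k\dim(F+F').$$
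There is therefore a largest tight subspace $F$. By maximality of $I$, every omitted row lies in a tight subspace, and hence in $F$. If $F=\{0\}$, no row is omitted. Otherwise $J=I(F)$ satisfies the hypothesis of Lemma A.1.

Consider the cone
$$\{v\in F:r_ix_i^\top v\le0\ \text{ for all }i\in J\}.$$
If it equals $\{0\}$, every $v$ considered in Proposition 2.1 has zero projection onto $F$. It is then orthogonal to all omitted rows, so $S$ attains $y$.

Almost surely $r_i\ne0$ on $J$, because $P_{ii}<1$ there. Since $J$ spans $F$, the cone is then pointed. If it is nonzero, it has an extreme ray. That ray is normal to a hyperplane $K$ of $F$ spanned by members of $J$. It follows that $r_{J_K}$ lies in one of two orthants determined by $K$.

By Lemma A.2, the failure probability is at most $4\sum_K\theta^{|J_K|/k}$. Every exponent is at least one, so (6) and Lemma A.1 bound this by $\delta$. □

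## B Lewis weights

### B.1 Domination and monotonicity

A vector $\ell\ge0$ *dominates* a subspace $E\subset\mathbb R^N$ if every $f\in E$ vanishes where $\ell$ vanishes and satisfies
$$f_j^2\le\ell_j^2\sum_i\frac{f_i^2}{\ell_i}\qquad\text{for all }j. \tag{7}$$
Coordinates with $\ell_i=0$ are left out of such sums. For $M=\max_j|f_j|/\ell_j$, inequality (7) gives $M^2\le M\|f\|_1$. Hence
$$|f_j|\le\ell_j\|f\|_1 . \tag{8}$$

We use the standard existence and uniqueness theorem for $\ell_1$ Lewis weights [15]. Each subspace $E$ has a unique vector $\ell=\ell(E)$, positive exactly on the coordinates where $E$ does not vanish identically, such that on those coordinates
$$\ell_j^2=\max_{0\ne f\in E}\frac{f_j^2}{\sum_if_i^2/\ell_i}.$$
It dominates $E$, and its entries sum to $\dim E$. The Lewis weights of a matrix are those of its column space. They are semialgebraic, and hence measurable, functions of the matrix.

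**Lemma B.1 (Monotonicity).** *If $E\subset E'$, then $\ell(E)\le\ell(E')$ coordinatewise.*

*Proof.* Assume $E\ne\{0\}$. Write $\ell,\ell'$ for the two vectors, and let $M=\max\ell_j/\ell'_j$ over the support of $\ell$. For $f\in E$ we have $\sum f_i^2/\ell_i\ge M^{-1}\sum f_i^2/\ell'_i$. Thus $\ell_j^2\le M\ell_j'^2$ for every $j$, and $M^2\le M$. □

### B.2 Sampling

The next lemma follows the argument of [14, 15]. We include the proof because we need random functions $\varphi_i$.

**Lemma B.2.** *Let $\ell$ dominate $E$, with $\sum_i\ell_i\le D$ and $D\ge1$. Let $0<\varepsilon\le1$ and $\tau\le c\varepsilon^2/\log(D/\delta)$.*

*(a) Let the pairs $(\beta_i,\varphi_i)$ be independent. Suppose $\beta_i\ge0$, $\mathbb E\beta_i\le1$, and $\beta_i\ell_i\le\tau$, and that $\varphi_i:\mathbb R\to\mathbb R$ is $1$-Lipschitz with $\varphi_i(0)=0$. With probability at least $1-\delta$,*
$$\Big|\sum_i\big(\beta_i\varphi_i(f_i)-\mathbb E[\beta_i\varphi_i(f_i)]\big)\Big|\le\varepsilon\|f\|_1\qquad\text{for all }f\in E.$$

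*(b) Suppose $\ell_i\le\tau$ for every $i$, and let $\zeta$ be centered Gaussian with covariance at most $I$. With probability at least $1-\delta$, we have $|\zeta^\top f|\le\varepsilon\|f\|_1$ for all $f\in E$.*

*Proof.* Discard the coordinates with $\ell_i=0$. Choose a basis $f^1,\dots,f^h$ of $E$ that is orthonormal for the inner product $\sum_if_if'_i/\ell_i$. Put $u_i=(f_i^1,\dots,f_i^h)^\top/\ell_i$. Then $\sum_i\ell_iu_iu_i^\top=I$, and (7) gives $\|u_i\|\le1$. Expansion in this basis shows that $f_i=\ell_i\sum_j(u_i^\top u_j)f_j$ for $f\in E$.

Consequently, every vector $\zeta$ satisfies
$$\zeta^\top f=\sum_jf_jz_j,\qquad z_j=\sum_i\zeta_i\ell_i\,u_i^\top u_j .$$
Put $p=2+\log(D/\delta)$. Jensen's inequality and (8) give
$$\sup_{f\in E,\ \|f\|_1\le1}|\zeta^\top f|^p\le\sum_j\ell_j|z_j|^p. \tag{9}$$

In case (b), $z_j$ is Gaussian with variance at most $\tau\sum_i\ell_i(u_i^\top u_j)^2\le\tau$.

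In case (a), take the supremum of the displayed deviation over $\|f\|_1\le1$. Symmetrization and the contraction principle [18, Theorem 4.12] bound its $L_p$ norm by four times that of $\sup|\zeta^\top f|$, where $\zeta_i=\pm\beta_i$ with independent fair signs. The summands of $z_j$ are then independent, centered, and bounded by $\tau$. Their variances sum to at most $\tau$, since $\mathbb E(\beta_i\ell_i)^2\le\tau\ell_i$.

Gaussian moments or Bernstein's inequality now give $\|z_j\|_{L_p}\le C(\sqrt{p\tau}+p\tau)$. By (9), the supremum in either case has $L_p$ norm at most $CD^{1/p}(\sqrt{p\tau}+p\tau)$. This is at most $\varepsilon/e$ when $c$ is small. Markov's inequality bounds the failure probability by $e^{-p}\le\delta$. □

### B.3 Reducing dominant rows

**Lemma B.3 (Capped weights).** *Let $E_0$ have dimension at most $d$, with no coordinate vanishing identically, and let $\tau>0$. There are $\alpha_i\in[0,1]$ and $\ell_i\in(0,\tau]$ such that $\ell$ dominates $\operatorname{diag}(\alpha)E_0$, $\sum_i\ell_i\le d$, and $\ell_i=\tau$ whenever $\alpha_i<1$.*

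*Proof.* For $z\ge0$, define
$$\phi_i(z)=\inf\Big\{\sum_jz_jf_j^2:f\in E_0,\ f_i=1\Big\},\qquad\Psi(z)_i=\min\big\{\sqrt{\phi_i(z)},\ \tau\phi_i(z)\big\}.$$
The map $\Psi$ is order preserving and sends positive vectors to positive vectors. If $M\ge\max_i\phi_i(\mathbf 1)$, then $z^0=M\mathbf 1$ satisfies $\Psi(z^0)\le z^0$. The iterates $z^{t+1}=\Psi(z^t)$ therefore decrease to some $z\ge0$. Since infima commute, $\phi_i(z^t)$ decreases to $\phi_i:=\phi_i(z)$. Hence $z=\Psi(z)$.

The numbers $z_i^t/\phi_i(z^t)$ are the leverages of the subspace $\operatorname{diag}(z^t)^{1/2}E_0$, so they sum to at most $d$. Also
$$\min\{\phi_i(z^t)^{-1/2},\tau\}=\frac{z_i^{t+1}}{\phi_i(z^t)}\le\frac{z_i^t}{\phi_i(z^t)} .$$
The limits $\ell_i=\min\{\phi_i^{-1/2},\tau\}$ therefore sum to at most $d$, where $0^{-1/2}=\infty$.

Put $\alpha_i=\ell_i\sqrt{\phi_i}=\min\{1,\tau\sqrt{\phi_i}\}$. If $\alpha_i<1$, then $\ell_i=\tau$. The fixed-point equation reads $z_i=\ell_i\phi_i=\alpha_i^2/\ell_i$. Thus every $f\in E_0$ satisfies
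$$(\alpha_jf_j)^2=\ell_j^2\phi_jf_j^2\le\ell_j^2\sum_iz_if_i^2=\ell_j^2\sum_i\frac{(\alpha_if_i)^2}{\ell_i}.\qquad□$$

## C Proof for perturbed labels

*Proof of Theorem 4.1.* The lower bound is contained in Theorem 3.1. For the upper bound, rescale the labels so that $\sigma=1$, and write
$$\mu=r(y_0),\qquad\tilde r=\mu-\xi,\qquad r=\tilde r+P\xi,\qquad s_i=1+|\mu_i| .$$
Put $\varepsilon=1/200$ and $\tau=c/\Lambda$, with $c$ sufficiently small. Let $T=\{i:P_{ii}\le\tau\}$. Apply Lemma B.3 to
$$E_0=\{(s_ix_i^\top v)_{i\in T}:v\in\mathbb R^d\},$$
and put $E=\operatorname{diag}(\alpha)E_0$.

Sample each $i\in T$ independently with probability $p_i=\ell_i/\tau$. Set $b_i=1/p_i$ on sampled rows and $b_i=0$ on the rest of $T$. Let $S$ consist of the sampled rows and all rows outside $T$. Then $\mathbb E|S|\le2d/\tau$, and $S$ contains every row with $\alpha_i<1$.

Define the independent random functions
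$$\varphi_i(t)=t_+\mathbf 1\{\tilde r_i>1\}+(-t)_+\mathbf 1\{\tilde r_i<-1\}.$$
They satisfy
$$|t|\le132\,\mathbb E\varphi_i(t)-2\mu_it/s_i\qquad(t\in\mathbb R). \tag{10}$$
By symmetry it suffices to check $t>0$. If $\mu_i\le-1$, then $-2\mu_i/s_i\ge1$. Otherwise $\Pr(\tilde r_i>1)\ge\Pr(\xi_i<-2)>1/44$, while $-2\mu_i/s_i\ge-2$.

Over the sample and the noise, each of the following events fails with probability at most $\delta/12$:

1. $|(P\xi)_i|\le1$ for every sampled $i\in T$.
2. $\big|\sum_{i\in T}(r_i-\mu_i)f_i/s_i\big|\le\varepsilon\|f\|_1$ for all $f\in E$.
3. $\sum_{i\in T}\mathbb E\varphi_i(f_i)\le\sum_{i\in T}b_i\varphi_i(f_i)+\varepsilon\|f\|_1$ for all $f\in E$.

For the first, $(P\xi)_i$ has variance $P_{ii}\le\tau$ and is independent of the sample. A union bound gives failure probability at most $(2d/\tau)e^{-1/(2\tau)}\le\delta/12$. The second is Lemma B.2(b), since $r-\mu$ has covariance $I-P$ and $s_i\ge1$. The third is Lemma B.2(a).

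Assume all three events hold. Let $v$ satisfy $r_ix_i^\top v\le0$ on $S$, and put $f_i=\alpha_is_ix_i^\top v$ for $i\in T$. The full normal equations give
$$\sum_{i\in T}\frac{r_if_i}{s_i}=-\sum_{i\notin T}r_ix_i^\top v-\sum_{i\in T}(1-\alpha_i)r_ix_i^\top v\ge0,$$
because only rows of $S$ contribute on the right. By the second event, $\sum_T\mu_if_i/s_i\ge-\varepsilon\|f\|_1$.

If a sampled row has $|\tilde r_i|>1$, the first event shows that $r_i$ has the sign of $\tilde r_i$. Since $r_if_i\le0$, it follows that $\varphi_i(f_i)=0$ on every sampled row. The third event then gives $\sum_T\mathbb E\varphi_i(f_i)\le\varepsilon\|f\|_1$, where the expectation is taken with $f$ held fixed.

Summing (10) yields $\|f\|_1\le134\varepsilon\|f\|_1$, so $f=0$. Every omitted row lies in $T$ and has $\alpha_i=1$, so it satisfies $x_i^\top v=0$. By Proposition 2.1, $S$ attains $y$.

The joint failure probability is at most $\delta/4$. By Markov's inequality, $S$ is $\delta$-reusable with probability at least $3/4$. It also has at most $8d/\tau$ rows with probability at least $3/4$. Some outcome has both properties. □

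## D Proofs for arbitrary Gaussian responses

### D.1 Random spans meet small sets

Let $\gamma$ be the standard Gaussian measure on a finite-dimensional Euclidean space, and let $\xi_1,\xi_2,\dots$ be independent with law $\gamma$. We use Gaussian hypercontractivity [19] in the following form. If $Z,Z'$ are jointly Gaussian, each with law $\gamma$, and $\mathbb EZZ'^\top=\rho I$ with $0\le\rho\le1$, then every Borel set $A$ satisfies
$$\Pr(Z\in A,\ Z'\in A)\le\gamma(A)^{2/(1+\rho)}. \tag{11}$$

**Lemma D.1.** *There is an absolute $c_1>0$ such that, for every Borel set $A$ with $\gamma(A)>0$ and every $q\ge1$,*
$$\Pr\big(A\cap\operatorname{span}\{\xi_1,\dots,\xi_q\}=\varnothing\big)\le\frac{2e^{-c_1q}}{\gamma(A)} .$$

*Proof.* We first enlarge $A$ using one Gaussian vector $\xi$. Suppose $\mu=\gamma(A)\le1/2$, and put
$$s^2=\frac1{2\log(1/\mu)}<1,\qquad\rho=\sqrt{1-s^2},\qquad B_\xi=\{\omega:\rho\omega+s\xi\in A\}.$$
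Then $\mathbb E\gamma(B_\xi)=\mu$. Apply (11) at correlations $\rho$ and $s^2$, using $(1-\rho)/(1+\rho)\ge s^2/4$. This gives
$$\mathbb E\gamma(B_\xi\cap A)\le\mu^{1+s^2/4}=e^{-1/8}\mu,\qquad\mathbb E\gamma(B_\xi)^2\le\mu^{2-2s^2}=e\mu^2 .$$
Thus $\Delta=\gamma(B_\xi\setminus A)/\mu$ satisfies $1/9\le\mathbb E\Delta\le1$ and $\mathbb E\Delta^2\le3$. By Cauchy–Schwarz,
$$\mathbb E\frac{\gamma(A)}{\gamma(A\cup B_\xi)}=1-\mathbb E\frac\Delta{1+\Delta}\le1-\frac{(\mathbb E\Delta)^2}{\mathbb E[\Delta(1+\Delta)]}\le\frac{323}{324}. \tag{12}$$

Put $A_0=A$. If $\gamma(A_{t-1})\le1/2$, obtain $A_t$ by applying this enlargement to $A_{t-1}$ with the vector $\xi_t$. Otherwise put $A_t=A_{t-1}$. By induction, for each $\omega\in A_t$, the span of $\omega,\xi_1,\dots,\xi_t$ meets $A$. Iterating (12) gives
$$2\Pr\big(\gamma(A_t)\le1/2\big)\le\mathbb E\frac{\mathbf 1\{\gamma(A_t)\le1/2\}}{\gamma(A_t)}\le\frac{(323/324)^t}{\gamma(A)} .$$
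Take $t=\lfloor q/2\rfloor$. If $\gamma(A_t)>1/2$, the vectors $\xi_{t+1},\dots,\xi_q$ all miss $A_t$ with conditional probability at most $2^{-q/2}$. Adding the two estimates proves the lemma with $c_1=1/648$. □

### D.2 Predicting Lewis weights

Write the $N\times D$ matrix with rows $g_i^\top$ as an affine function $G(\omega)$ of $\omega\sim\gamma$, where $\omega$ is independent of the $\xi_t$. Put
$$E(\omega)=\operatorname{range}G(\omega),\qquad V_q=E(0)+E(\xi_1)+\dots+E(\xi_q).$$
Then $\dim V_q\le D(q+1)$. Since $G$ is affine, $E(\omega')\subset V_q$ for every $\omega'$ in the span of $\xi_1,\dots,\xi_q$. Abbreviate $\ell_j(E(\omega))$ to $\ell_j(\omega)$.

**Lemma D.2.** *Let $B=\{j:\ell_j(\omega)>\ell_j(V_q)\}$. Then*
$$\mathbb E\sum_{j\in B}\ell_j(\omega)\le CDe^{-c_1q/2}.$$

*Proof.* For $0<t<1$, let $Q_j(t)=\sup\{x:\Pr(\ell_j(\omega)\ge x)\ge t\}$. The set $\{\omega':\ell_j(\omega')\ge Q_j(t)\}$ has measure at least $t$. If the span of $\xi_1,\dots,\xi_k$ meets it, Lemma B.1 gives $\ell_j(V_k)\ge Q_j(t)$. By Lemma D.1, for every $k\ge1$,
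$$\Pr\big(\ell_j(V_k)<Q_j(t)\big)\le2e^{-c_1k}/t. \tag{13}$$

First take $k=\lceil c_1^{-1}\log(4/t)\rceil$. Then (13) gives $Q_j(t)\le2\,\mathbb E\ell_j(V_k)$. Summing over $j$,
$$\sum_jQ_j(t)\le2D(k+1)\le CD\log(4/t).$$

When $t$ is uniform, $Q_j(t)$ has the law of $\ell_j(\omega)$. Now use (13) with $k=q$, together with $\min\{1,x\}\le\sqrt x$:
$$\mathbb E\sum_{j\in B}\ell_j(\omega)=\int_0^1\sum_jQ_j(t)\Pr\big(\ell_j(V_q)<Q_j(t)\big)\,dt\le CDe^{-c_1q/2}\int_0^1\frac{\log(4/t)}{\sqrt t}\,dt .$$
The last integral is finite. □

### D.3 Exact reweighting

*Proof of Theorem 5.1.* Draw $b$ by Algorithm 1, so that $p_j=\min\{1,(\ell_j(V_q)+P_{jj})/\tau\}$. We estimate $\sum_j(b_j-1)(f_j)_+$ uniformly over $f\in E(\omega)$.

By (8), the rows in $B$ contribute at most $\|f\|_1\sum_{j\in B}(b_j+1)\ell_j(\omega)$ in absolute value. Conditional on $\omega$ and $V_q$, each $b_j$ has mean at most one. Lemma D.2 and Markov's inequality therefore bound this contribution by $\varepsilon\|f\|_1/8$, except with probability $\delta/8$, when the constant in $q$ is large enough.

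Outside $B$, rows with $p_j=1$ contribute nothing, and rows with $p_j=0$ have $f_j=0$. The remaining rows satisfy $b_j\ell_j(\omega)\le\tau$. Condition on $\omega$ and $V_q$. Apply Lemma B.2(a) with $\varphi_j(t)=t_+$, taking $\beta_j=b_j$ on these rows and $\beta_j=0$ elsewhere. Their contribution is also at most $\varepsilon\|f\|_1/8$, except with probability $\delta/8$.

Apply the combined estimate to $f$ and $-f$. With probability at least $1-\delta/4$, every $f\in E(\omega)$ satisfies
$$\Big|\sum_j(1-b_j)f_j\Big|\le\frac\varepsilon2\|f\|_1,\qquad\sum_jb_j|f_j|\ge\frac12\|f\|_1 .$$
On this event,
$$v^\top\sum_j(1-b_j)g_j\le\varepsilon\sum_jb_j|g_j^\top v|\qquad\text{for every }v\in\mathbb R^D .$$
The right side is the support function of the compact convex set $\{\sum_j\theta_jb_jg_j:|\theta_j|\le\varepsilon\}$. That set therefore contains $\sum_j(1-b_j)g_j$. The corresponding weights $a_j=(1+\theta_j)b_j$ satisfy (4).

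It remains to fix $b$. Each of the following properties fails with probability at most $1/4$:

1. Conditional on $b$, the problem (4) is feasible with probability at least $1-\delta$.
2. The support of $b$ has size at most $4D(q+2)/\tau$.
3. The covariance estimate in (3) holds.

The first two follow from Markov's inequality. For the third, $H^{-1/2}(H_b-H)H^{-1/2}$ is, conditional on $V_q$, a sum of independent centered symmetric matrices of norm at most $\tau$. The sum of their expected squares is at most $\tau I$. The matrix Bernstein inequality [20] bounds the failure probability by $2d\exp(-\varepsilon^2/(3\tau))\le1/4$. Some outcome has all three properties. □

*Proof of Corollary 5.3.* The lower bound follows from Theorem 3.1. The bound $Cd\Lambda^2$ is Corollary 5.2 with $m=1$ and $\varepsilon=1/2$.

For the remaining bound, put $g_i(\omega)=r_i(\omega)x_i$ and $q=\lceil c_1^{-1}\log(4/\delta)\rceil$. Apply Theorem 5.1, with accuracy and failure probability both equal to $1/2$, to the jointly Gaussian vectors
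$$\big(g_i(0),g_i(\xi_1),\dots,g_i(\xi_q)\big)\in\mathbb R^{d(q+1)} .$$
This gives a deterministic $b$ with $H_b\succ0$ and at most $Cd\lambda\log^2(2d\lambda)$ nonzero entries.

Let $A$ be the set of $\omega$ for which no $a$ with $b/2\le a\le3b/2$ satisfies $\sum_ia_ig_i(\omega)=0$. Weights that cancel the concatenated vectors also cancel the $g_i(\omega)$ for every $\omega$ in the span of $\xi_1,\dots,\xi_q$. This span therefore misses $A$ with probability at least $1/2$. Lemma D.1 gives $\gamma(A)\le4e^{-c_1q}\le\delta$, so the support of $b$ is $\delta$-reusable. □
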